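# The Price of Information in Active Sequential Estimation: Sharp Limits at Finite Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ sources whose samples depend on a shared random parameter $\theta$. The goal is to bring the posterior variance below a tolerance $\beta$ with as few samples as possible. Mukherjee, Tajer, Chen, and Das adopt this conditional cost for its tractability and study a greedy procedure, which is exactly optimal when $K=1$. This paper determines what remains of that guarantee when $K\ge2$.

Suppose that one source gives unbiased readings of variance at most one, and that all the others are degraded copies of it. Run at a tolerance $\gamma\ge\beta$, the greedy procedure exceeds the optimum for tolerance $\beta$ by at most $\beta/\gamma^2+1$ samples. The term $\beta/\gamma^2$ is sharp, including its constant. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time procedure improves the constant. Unless $\mathsf P=\mathsf{PSPACE}$, none improves the exponent, even with two sources. Finally, without unbiased readings, the greedy procedure can fall behind the optimum at any prescribed rate in one fixed smooth model.

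## 1 Introduction

### 1.1 Overview

Consider a parameter $\theta$ that is uniform on $[0,1]$, and two sensors. The coarse sensor reports which of $n$ equal cells contains $\theta$. The fine sensor also reports whether $\theta$ lies in the middle half of that cell. One coarse sample leaves a posterior variance of $1/(12n^2)$. With probability $1/2$, fine samples leave a posterior variance of $7/(48n^2)$, however many are taken. At the tolerance $\beta=1/(12n^2)$, a statistician should therefore use the worse sensor.

This cannot happen under a constraint on the *average* squared error, because unwanted information can be discarded. It is specific to the *conditional* cost of Mukherjee, Tajer, Chen, and Das [1], which requires the posterior variance to be small on every sample path. Their procedure selects the source with the largest estimated Fisher information. They argue that it is optimal as $\beta\to0$, and point out that for $K=1$ it is optimal at every $\beta$.

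We ask how much of the latter guarantee can be recovered for $K\ge2$, by their procedure or by any other. We focus on the case that looks easiest, in which one source is known in advance to be more informative than all the others. The average-cost problem then involves no choice of source. The conditional problem, in contrast, turns out to be essentially as hard to approximate as it could be.

### 1.2 Related Literature

**Active sampling for estimation.** The conditional cost and its exact solution for one source are due to Moustakides, Yaacoub, and Mei [2]. Asymptotic optimality of greedy designs has been established under several other criteria by Kujala [3], Li and Zhao [4], and Kim, Ahn, and Min [5]. These results do not compare a procedure with the optimum of the conditional problem at a given tolerance. We know of no earlier comparison of that kind for $K\ge2$.

**Harmful information.** It is well known that an observation can increase a conditional variance; see Chen, van Eeden, and Zidek [6]. Iqbal and Rainforth [7] characterize when a more informative experiment can hurt a given decision rule. We determine the worst-case effect on sample complexity. Our upper bound combines the simulation argument behind Blackwell's order [8] with a discrete form of the familiar quadratic drift of the posterior variance, as used for Wiener observations in [9].

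**Complexity of sequential design.** Active hypothesis testing admits approximation factors that are polylogarithmic for a fixed separation between hypotheses. Cycling through the sources loses only a factor $O(K)$ there (Gan, Jia, and Li [10]). Observation selection in graphical models is hard [11], and so is planning under partial observation [12]. The closest hardness result is that of van der Vegt, Jansen, and Junges [13], for Markov decision processes with a fixed hidden environment.

From [12, 13] we take the idea of assigning a hidden hypothesis to each clause of a quantified formula. Those reductions use a state space to enforce the order of play. Our setting has no such state: the sources are i.i.d., and the posterior does not depend on the order of the samples. The order must be enforced by two fixed likelihoods, one a degraded copy of the other.

### 1.3 Contributions

- **Greedy procedure.** Its worst-case excess over the optimum is $\beta/\gamma^2$ to leading order (Theorems 1 and 2). Relaxing the tolerance to $\sqrt\beta$ makes the excess bounded, and no relaxation of smaller order does.
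- **Fixed models.** The assumptions of [1] alone do not make the greedy procedure asymptotically optimal for the prior-averaged sample complexity (Theorem 3).
- **All efficient procedures.** Under standard complexity assumptions, the greedy guarantee is the best attainable in polynomial time. This holds for the constant when $K$ is unrestricted (Theorem 4), and for the exponent when $K=2$ (Theorem 5).

## 2 Active Sampling Model

A parameter $\theta$ is drawn from a prior density on a compact interval $\Theta$. At time $t$, a procedure selects a source $\psi(t)\in[K]$ based on the past and observes $Y_t\sim f_{\psi(t)}(\cdot\mid\theta)$. Given $\theta$, the sources generate independent i.i.d. sequences. We write $\mathcal F_t$ for the history, $\mathscr I_i(\theta)$ for the Fisher information of source $i$, and
$$v_t\triangleq\operatorname{Var}(\theta\mid\mathcal F_t).$$
The procedure stops at a time $T$ and reports the posterior mean. All expectations include the prior.

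This is the shared-parameter model of [1]. It is also the special case of their general model in which the private parameters are known.

## 3 Problem Statements

### 3.1 Conditional and Average Costs

A procedure is *$\beta$-feasible* if $v_T\le\beta$ almost surely. Define
$$\mathcal P(\beta)\triangleq\inf\{\mathbb E[T]: v_T\le\beta\ \text{a.s.}\},\qquad \tilde{\mathcal P}(\beta)\triangleq\inf\{\mathbb E[T]:\mathbb E[v_T]\le\beta\}.$$
Clearly $\tilde{\mathcal P}(\beta)\le\mathcal P(\beta)$. By conditioning on the random seed, deterministic procedures suffice for $\mathcal P(\beta)$.

The *greedy procedure* of [1] selects a source that maximizes $\mathscr I_i$ at the maximum likelihood estimate, breaking ties uniformly at random. At tolerance $\gamma$, it stops as soon as $v_t\le\gamma$. We denote its average sample complexity by $\mathcal G(\gamma)$.

### 3.2 Technical Assumptions

We use two conditions.

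- **B$_1$ (dominance).** Every source can be simulated by passing a sample of source 1 through a channel that does not depend on $\theta$.
- **B$_2$ (unbiased readings).** Some function $z$ of a sample $Y$ of source 1 satisfies $\mathbb E[z(Y)\mid\theta]=\theta$ and $\operatorname{Var}(z(Y)\mid\theta)\le\sigma^2$.

An instance is *regular* if it satisfies B$_1$, B$_2$ with $\sigma=1$, and the following:

1. $\Theta=[-1/4,1/4]$, and the prior density is positive, continuous, and piecewise linear.
2. The alphabets are finite, and each $f_i(y\mid\cdot)$ is positive, $C^2$, and piecewise cubic.
3. Every source identifies $\theta$, and $\mathscr I_1>\mathscr I_i>0$ on $\Theta$ for $i\ge2$.
4. All breakpoints and coefficients are rational and listed in binary.

Regular instances satisfy assumptions A$_1$–A$_6$ of [1]. Throughout, we read A$_6$ according to its verbal description, as identifiability of $\theta$ from each source.

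A procedure is *efficient* if a deterministic algorithm computes each decision in time polynomial in the lengths of the instance, the tolerances, and the history. On regular instances the greedy procedure always selects source 1. It is efficient, since $v_t$ is obtained by integrating piecewise polynomials of degree $O(t)$.

## 4 Limits of the Greedy Procedure

### 4.1 Performance Guarantees

We compare the greedy procedure at tolerance $\gamma$ with the optimum at a tolerance $\beta\le\gamma$. The case $\gamma=\beta$ is the original problem.

**Theorem 1 (Converse).** *Let $\epsilon\in(0,1)$, and let $0<\beta\le\gamma\le\epsilon/300$, all rational. There is a regular instance with $K=2$ such that*
$$\mathcal P(\beta)\le1+\epsilon\qquad\text{and}\qquad\mathcal G(\gamma)\ge(1-\epsilon)\frac{\beta}{\gamma^2}.$$

*Proof.* See Appendix B.

**Theorem 2 (Achievability).** *Assume B$_1$, B$_2$, and $\mathscr I_1>\mathscr I_i$ for $i\ge2$. For every prior and all $\beta,\gamma>0$,*
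$$\mathcal G(\gamma)\le\tilde{\mathcal P}(\beta)+\frac{\sigma^2\beta}{\gamma^2}+\frac\beta\gamma\le\mathcal P(\beta)+\frac{\sigma^2\beta}{\gamma^2}+\frac\beta\gamma.\tag{1}$$
*Under B$_2$ alone, cycling through the sources satisfies the same bound multiplied by $K$.*

*Proof.* See Appendix C.

On regular instances, the worst-case excess at $\gamma=\beta$ is therefore $(1+o(1))/\beta$. This is as large as the entire leading term $1/(\beta\mathscr I_1(\theta))$ of [1] can be, since $\mathscr I_1\ge1$ by the Cramér–Rao inequality. At $\gamma=\sqrt\beta\le1$, the excess is at most two samples.

### 4.2 A Fixed Model

The instances in Theorem 1 depend on the tolerance, so they do not conflict with asymptotic statements about a fixed model. Without B$_2$, the effect persists as $\beta\to0$ and admits no bound at all.

**Theorem 3 (Converse).** *Let $F:(0,1)\to\mathbb R$ be any function. There is a model on $\Theta=[0,1]$ with a prior density, two sources, finite alphabets, and positive $C^\infty$ likelihoods, such that:*

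1. *B$_1$ holds, and each source identifies $\theta$;*
2. *$\mathscr I_1>\mathscr I_2>0$ on $(0,1]$, and $\mathbb E[1/\mathscr I_1(\theta)]<\infty$;*
3. *along a sequence $\beta_k\to0$,*
$$\mathcal P(\beta_k)\le\beta_k^{-1}\log^2(1/\beta_k)\qquad\text{and}\qquad\mathcal G(\beta_k)\ge F(\beta_k).$$

*Proof.* See Appendix D.

Here the Fisher information vanishes at $\theta=0$, and the prior density is neither positive nor bounded. Assumptions A$_1$–A$_6$ exclude none of this. Hence [1, Theorem 3], with both sides averaged over the prior, needs further hypotheses. We make no claim about its reading conditional on a fixed $\theta$.

## 5 Limits of Efficient Procedures

Theorem 1 suggests designing a procedure that avoids harmful information. The next two results show that this cannot be done efficiently. In both, $c\in(1/2,1]$ is a fixed rational number and $\gamma=\beta^c$. This covers every exponent for which the excess in (1) is unbounded and $\gamma\ge\beta$.

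### 5.1 Many Sources

**Theorem 4 (Converse).** *Fix $\epsilon\in(0,1)$ and $d\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient $\gamma$-feasible procedure satisfies, for all regular instances and all $\beta$,*
$$\mathbb E[T]\le K^d\big(\mathcal P(\beta)+1\big)+(1-\epsilon)\frac{\beta}{\gamma^2}.\tag{2}$$
*This holds even if $1/\beta$ is bounded by a suitable polynomial in $K$.*

*Proof.* See Appendix E.

Thus even a polynomial loss on the first term of (1) does not buy a better constant in the second.

### 5.2 Two Sources

**Theorem 5 (Converse).** *Fix $\epsilon\in(0,2c-1)$. For regular instances with $K=2$, it is $\mathsf{PSPACE}$-hard to distinguish*
$$\mathcal P(\beta)\le3\qquad\text{from}\qquad\mathcal P(\gamma)>4\beta^{1+\epsilon}/\gamma^2.$$
*Moreover, unless $\mathsf P=\mathsf{PSPACE}$, no efficient $\gamma$-feasible procedure satisfies, for all such instances and all small $\beta$,*
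$$\mathbb E[T]\le\frac{\beta^{1+\epsilon}}{\gamma^2}\big(\mathcal P(\beta)+1\big).\tag{3}$$

*Proof.* See Appendix F.

At $\gamma=\beta$, the best efficient approximation ratio therefore jumps from $1$ to $\beta^{-1+o(1)}$ when a single degraded source is added. Unlike Theorem 4, this reduction uses an exponentially small $\beta$.

## 6 Conclusions

The conditional cost makes stopping easy, but it rewards the avoidance of information and so makes sampling hard. With a dominant source that gives unbiased readings, the greedy procedure loses $\beta/\gamma^2$ samples in the worst case, and under standard complexity assumptions no efficient procedure has a better leading term. For two sources we have matched only the exponent. Whether the constant can be improved efficiently for bounded $K$ remains open.

## Appendix A: Useful Lemmas

**Lemma 1.** *Under B$_2$, for any prior with variance $v_0$, sampling source 1 until $v_t\le\gamma$ takes at most $v_0(\sigma^2+\gamma)/\gamma^2$ samples on average.*

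*Proof.* Let $Z=z(Y_{t+1})$. Given $\mathcal F_t$, we have $\operatorname{Cov}(\theta,Z)=v_t$ and $\operatorname{Var}(Z)\le v_t+\sigma^2$. The posterior mean is at least as accurate as the best affine function of $Z$, so
$$\mathbb E[v_{t+1}\mid\mathcal F_t]\le v_t-\frac{v_t^2}{v_t+\sigma^2}.$$
Before stopping, the decrement is at least $\gamma^2/(\gamma+\sigma^2)$. Sum up to $\min(T,n)$, use $v_t\ge0$, and let $n\to\infty$. ∎

Our regular instances are built from *finite models*. A finite model has $N$ hypotheses $h$, with prior weights $w_h$ and values $\theta_h\in[-1/8,1/8]$ that need not be distinct. Under $h$, source 1 has a law $p_h$ on a finite alphabet $\Sigma$, and zero probabilities are allowed. Source $i\ge2$ outputs a function $q_i$ of a fresh sample from $p_h$. A statistic $z$ has mean $\theta_h$ and second moment at most $1$ under each $p_h$. All data are rational.

The proof of Lemma 1 applies to finite models with $\sigma=1$. We write $\mathcal P^\circ$ for the optimum in a finite model, and $\mathcal G^\circ$ for the optimum using source 1 only.

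**Lemma 2.** *Given a finite model and a rational $\zeta\in(0,1)$, one can construct in polynomial time a regular instance with the same $K$ such that, for all $x\ge\zeta$,*
$$\mathcal P(x+\zeta)\le\mathcal P^\circ(x)+\zeta,\qquad\mathcal P^\circ(x+\zeta)\le\mathcal P(x)+\zeta,$$
*and likewise for $\mathcal G$ and $\mathcal G^\circ$.*

*More precisely, a deterministic $x$-feasible procedure for either model with $\mathbb E[T]\le2/\zeta^2$ can be converted into an $(x+\zeta)$-feasible procedure for the other, at an average cost of at most $\zeta$ extra samples. The conversion preserves efficiency, and it preserves the exclusive use of source 1.*

*Proof.* Set
$$B=2/\zeta^2,\qquad H=\lceil2B^2/\zeta\rceil,\qquad\xi=\frac{\zeta}{2H+26B/\zeta},\qquad\eta=\frac{\xi}{6H},\qquad\rho=\frac{\eta^2}{2N}.$$

*Source 1.* Add three symbols to $\Sigma$, with $z$-values $-1,0,1$, and let $\delta_{-1},\delta_0,\delta_1$ be the point masses on them. Extend each $q_i$ arbitrarily. Let $r$ put mass $1/(|\Sigma|(1+\max z^2))$ on each symbol and the remainder on the new symbol with $z=0$. Then $r$ has full support, and $z$ has second moment at most $1$ under $r$. Define
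$$p_h'=(1-2\eta)p_h+\eta r+\eta\big(u_h\delta_1+(1-u_h)\delta_0\big).$$
As $u_h$ ranges over $[0,1]$, the mean $\theta_h'$ of $z$ under $p_h'$ covers an interval of length $\eta$. Choose the $u_h$ so that the $\theta_h'$ are distinct multiples of $\eta/N$. Also take the two laws $\frac14r+\frac34\delta_{\pm1}$, whose means are at least $1/2$ and at most $-1/2$, respectively.

Place each of these $N+2$ laws at its mean and interpolate linearly in $\theta$. Convolve in $\theta$ with the symmetric triangular density of half-width $\rho$, and call the result $f_1(\cdot\mid\theta)$. It is positive, $C^2$, and piecewise cubic. Both operations are averages that preserve affine functions of $\theta$. So $z$ has mean exactly $\theta$ and second moment at most $1$. This gives B$_2$, identifiability, and $\mathscr I_1\ge1$.

*Other sources and the prior.* For $Y\sim f_1(\cdot\mid\theta)$, source $i\ge2$ outputs a marked copy of $Y$ with probability $\eta$, a new erasure symbol with probability $\eta$, and $q_i(Y)$ otherwise. It identifies $\theta$, and $\eta\mathscr I_1\le\mathscr I_i\le(1-\eta)\mathscr I_1$.

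The prior is a mixture. It gives weight $\eta$ to the uniform density on $\Theta$, and weight $(1-\eta)w_h$ to the triangular density of half-width $\rho$ centered at $\theta_h'$. The resulting instance is regular.

*Coupling.* Suppose $|\theta-\theta_h'|\le\rho$. Then $|\theta-\theta_h|\le3\eta$. The linear interpolant is $(N/\eta)$-Lipschitz in total variation, so $f_1(\cdot\mid\theta)$ is within $\eta$ of $p_h'$. Hence each source is within $5\eta$ of its law under $h$.

Consequently, two runs of the same decision rule for at most $H$ steps, one in each model, can be coupled so that their histories agree and their parameters differ by at most $3\eta$. The coupling fails with probability at most $\eta+5\eta H\le\xi$.

*Conversion.* Copy the given procedure until it stops, takes $H$ samples, or meets a history that is impossible in its own model. Then sample source 1 until the posterior variance is at most $x+\zeta$. By Lemma 1, this second phase costs at most $B$ samples on average whenever it is needed.

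Let $W$ and $W'$ be the histories at the end of the first phase in the old and new models, with laws $P$ and $P'$. For $g\in\{1,\theta,\theta^2\}$, let $m_g(w)$ and $m_g'(w)$ be the posterior means of $g$, set to zero on impossible histories. The coupling gives
$$\sum_w\big|P(w)m_g(w)-P'(w)m_g'(w)\big|\le2\xi+3\eta\le3\xi.$$
Combining this with the case $g=1$ gives $\mathbb E|m_g(W')-m_g'(W')|\le6\xi$. So the two posterior variances at $W'$ differ by at most $12\xi$ in mean absolute value.

The second phase is needed only if $W\ne W'$, or the old procedure has $T>H$, or these variances differ by more than $\zeta$. By Markov's inequality, the extra cost is at most
$$H\xi+B\big(\xi+B/H+12\xi/\zeta\big)\le\zeta.$$
Finally, source 1 alone reaches any $x\ge\zeta$ within $B$ samples on average. So the restriction $\mathbb E[T]\le B$ does not affect the infima. ∎

## Appendix B: Proof of Theorem 1

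Let $\epsilon'=\epsilon/100$. Choose a rational $a>0$ with $(1+\epsilon')\gamma<a^2\le(1+2\epsilon')\gamma$, and set
$$\zeta=\epsilon'\beta,\qquad w=\frac{\beta-\zeta}{a^2},\qquad p=\frac{a^2}{1-3a^2}.\tag{4}$$
Then $a\le1/16$, $w<1$, $a^2>\gamma+\zeta$, and
$$\frac wp=\frac{(1-\epsilon')(1-3a^2)\beta}{a^4}\ge(1-9\epsilon')\frac\beta{\gamma^2}.\tag{5}$$

A hypothesis consists of two fair signs $\kappa,s$ and a bit $b$ with $\mathbb P(b=1)=w$, all independent. Let
$$\theta=a(\kappa+bs).$$
Source 2 reports $\kappa$. Source 1 reports $(\kappa,b)$, and if $b=1$, each sample also reports $s$ with probability $p$. The statistic
$$z=a\kappa+(a/p)\,s\,\mathbf 1\{s\text{ is reported}\}\tag{6}$$
has mean $\theta$ and second moment at most $3a^2+a^2/p=1$. So this is a finite model.

One sample of source 2 leaves variance $wa^2=\beta-\zeta$. Hence $\mathcal P^\circ(\beta-\zeta)\le1$. Under source 1, if $b=1$, the posterior variance is at least $a^2>\gamma+\zeta$ until $s$ is reported. Hence $\mathcal G^\circ(\gamma+\zeta)\ge w/p$. Lemma 2 and (5) complete the proof. ∎

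## Appendix C: Proof of Theorem 2

Take any procedure with $\mathbb E[v_T]\le\beta$ and $\mathbb E[T]<\infty$. By B$_1$, we can simulate it from the stream of source 1 and independent randomness, using one sample per step. Let $\tau$ be the time at which the simulation stops, so $\mathbb E[\tau]=\mathbb E[T]$.

Now let $v_t$ denote the posterior variance given the first $t$ samples of source 1. Conditioning also on the independent randomness does not change it. The simulated estimate is a function of this randomness and the first $\tau$ samples, so $\mathbb E[v_\tau]\le\beta$.

Apply Lemma 1 with the posterior at time $\tau$ as the prior. The first $t\ge\tau$ with $v_t\le\gamma$ has mean at most
$$\mathbb E[\tau]+\beta(\sigma^2+\gamma)/\gamma^2.$$
The greedy procedure observes the same stream and stops no later. Taking the infimum proves (1).

Without B$_1$, treat one full cycle through the sources as a single sample. This combined source dominates all the others and satisfies B$_2$, so the same argument bounds the number of cycles. ∎

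## Appendix D: Proof of Theorem 3

**Construction.** Source 1 outputs independent signs $(X,U)$ with means $y(\theta)$ and $u(\theta)$. Source 2 outputs $X$ flipped with probability $1/4$, which has mean $y(\theta)/2$.

Fix a $C^\infty$ function that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. Let $S_{[p,q]}$ be its rescaling to $[p,q]$. Also fix a $C^\infty$ function $\Phi$ supported in $[1/2,6]$ with $|\Phi|\le2$, such that
$$\Phi(1)=\Phi(2)=1,\qquad\Phi(3)=\Phi(5)=0,\qquad\Phi'=1\text{ on }[j,j+\tfrac14]\text{ for }j=1,2,3,5.$$

Start with $d_0=2$ and $\beta_0=1$. For $k\ge1$, choose the following in order.

1. Set $d_k=\min(d_{k-1}/100,\beta_{k-1})$, $h_k=d_k^k$, $c_k=h_k^3$, and $m_k=c_k^3$.
2. Choose $\beta_k$ sufficiently small in terms of all earlier choices.
3. Set $w_k=\beta_k^2$. Let $t_k$ be the least $t$ with $w_k(1+c_k)^t\ge1$, and set $b_k=1/t_k$.
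4. Choose $\varepsilon_k$ sufficiently small in terms of all earlier choices.

In particular, $\varepsilon_k\le b_k\le h_k/10$ and $w_k\le m_k$. Every estimate below for index $k$ is uniform in the later choices. Define
$$y=\sum_k\Big(h_kS_{[d_k/2,d_k]}+b_kS_{[4d_k,5d_k]}+\varepsilon_kS_{[d_k/2,d_{k-1}]}\Big),\qquad u(\theta)=\sum_kc_k\Phi(\theta/d_k).$$
Block $k$ consists of the intervals $d_k[j,j+\varepsilon_k]$ for $j=1,2,3,5$, denoted by $C,C',B,A$, respectively. The prior is uniform on each interval. Before normalization, it has mass $w_k$ on each of $C,C'$ and mass $m_k$ on each of $A,B$. The total mass is less than $1$.

Both series converge uniformly with all derivatives, $|y|,|u|\le1/2$, and $y'>0$ on $(0,1]$. This gives identifiability and $\mathscr I_1>\mathscr I_2>0$ on $(0,1]$. On block $k$ we have $h_k\le y\le2h_k$ and $\mathscr I_1\ge(u')^2\ge c_k^2$. Since $\sum_k m_k/c_k^2<\infty$, we get $\mathbb E[1/\mathscr I_1]<\infty$.

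**Lower bound on $\mathcal G(\beta_k)$.** In this part, implicit constants are absolute. Let $y_*=y(3d_k)$. Fix a history of $t_k$ samples of source 1 with $U_t=1$ and $|\sum_{s\le t}(X_s-y_*)|\le2$ for every $t$. The greedy procedure selects source 1 with probability at least $1/2$ at each step. So, ignoring stopping, it produces this history with probability at least $32^{-t_k}$.

Let $\Lambda_t(\theta)$ be the likelihood ratio of $\theta$ to $3d_k$ along this history. On a block $j\ne k$ we have $|y-y_*|\ge h_j/2$, and Pinsker's inequality gives
$$\log\Lambda_t\le O(1)-th_j^2/8+2c_jt\le O(1).$$
On block $k$, the function $y$ varies by at most $2/t_k$. Also, $u$ is within $\varepsilon_k$ of $0$ on $A\cup B$, and within $\varepsilon_k$ of $c_k$ on $C\cup C'$. Hence, for $t\le t_k$,
$$\Lambda_t\asymp1\text{ on }A\cup B,\qquad\Lambda_t\asymp(1+c_k)^t\text{ on }C\cup C'.$$
Since $w_k(1+c_k)^t\le2$, the unnormalized posterior has total mass $O(1)$. Both $A$ and $B$ therefore have posterior mass $\gtrsim m_k$, and $v_t\gtrsim m_kd_k^2$. For small $\beta_k$, the procedure does not stop along this history.

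Let $W_t$ be the posterior mass of $C\cup C'$. At the end of this history, $W_{t_k}\ge c_0$ for an absolute constant $c_0>0$. Since $W_t$ is a martingale in $[0,1]$, it stays above $c_0/2$ forever with conditional probability at least $c_0/2$.

On $C\cup C'$, both $y$ and $u$ vary by at most $\varepsilon_k$. So for any history of length at most $1/\varepsilon_k$, the sets $C$ and $C'$ have comparable posterior masses, and $v_t\gtrsim d_k^2W_t$. For small $\beta_k$, it follows that
$$\mathcal G(\beta_k)\ge32^{-t_k}(c_0/2)\lfloor1/\varepsilon_k\rfloor.$$
This exceeds $F(\beta_k)$ when $\varepsilon_k$ is small.

**Upper bound on $\mathcal P(\beta_k)$.** Sample source 2 until $v_t\le\beta_k$. Let $r=\sqrt{\beta_k}/2$. Let $\ell>0$ be a lower bound for $y'$ on $[d_{k-1},1]$ that is determined by the earlier blocks, with $\ell=1$ if $k=1$. Set $\delta=\min(\ell r,b_k)$.

All later blocks lie in $[0,r]$, and the intervals of block $k$ are shorter than $r$. So two points of the support that are more than $r$ apart have $y$-values at least $\delta$ apart, unless both lie in $B\cup C\cup C'$. In that case their $y$-values are at least $\delta'=\ell'\varepsilon_k$ apart, where $\ell'>0$ depends only on $d_k$ and $d_{k-1}$. We may assume $\delta'\le\delta$.

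Let $\tilde\theta$ be a point of the support whose $y$-value is closest to twice the sample mean. By Hoeffding's inequality,
$$\mathbb P\big(|y(\tilde\theta)-y(\theta)|\ge x\big)\le2e^{-tx^2/32}.$$
Outside this event with $x=\delta'$, we have $|\tilde\theta-\theta|\le r$. So $v_t$ is at most $\beta_k/4$ plus the posterior probability of the event. Markov's inequality yields
$$\mathbb P(T>t)\le(4/\beta_k)e^{-t\delta'^2/32}\qquad\text{for all }t.\tag{7}$$

For $t\le1/\varepsilon_k$, the likelihoods under source 2 are comparable throughout $B\cup C\cup C'$. So $C\cup C'$ always has posterior mass $O(w_k/m_k)\le\beta_k/4$. Replace $\tilde\theta$ by $3d_k$ whenever it lies in $C\cup C'$. Outside the event above with $x=\delta$, the error is then at most $r$ unless $\theta\in C\cup C'$. Hence
$$\mathbb P(T>t)\le(4/\beta_k)e^{-t\delta^2/32}\qquad\text{for }t\le1/\varepsilon_k.\tag{8}$$

For $1/\varepsilon_k<t\le\varepsilon_k^{-3}$, bound $\mathbb P(T>t)$ by (8) at time $\lfloor1/\varepsilon_k\rfloor$. For larger $t$, use (7). The sum of these terms tends to zero as $\varepsilon_k\to0$. The remaining terms sum to $O(\delta^{-2}\log(1/\beta_k))$ by (8). Finally,
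$$\delta^{-2}\le\frac4{\ell^2\beta_k}+t_k^2,\qquad t_k=O\big(c_k^{-1}\log(1/\beta_k)\big).$$
For small $\beta_k$, this gives $\mathbb E[T]\le\beta_k^{-1}\log^2(1/\beta_k)$. ∎

## Appendix E: Proof of Theorem 4

We use the following form of the PCP theorem [14, Proposition 2.1.2]. Consider formulas with three literals per clause, in which each variable occurs in exactly five clauses and never twice in one clause. For some $\delta>0$, it is $\mathsf{NP}$-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\delta$ of the clauses can be satisfied. Call the latter *far*.

Let the formula have $M$ clauses. A *conflict* is a pair of occurrences of opposite literals, listed in one fixed order. Let $\Omega$ be the set of all clauses and conflicts, so $|\Omega|\le7M$. If the formula is far, every set $A$ of occurrences satisfies
$$\#\{\text{clauses missed by }A\}+\#\{\text{conflicts inside }A\}\ge\delta M.\tag{9}$$
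Indeed, after deleting one member of each conflict inside $A$, the remaining literals can all be made true.

**The finite model.** We may assume that $\epsilon$ is rational and $d$ is an integer. Use the parameters (4), and fix a constant $r$ with $(1-\delta/14)^r\le\epsilon'$. A hypothesis consists of $b$ and $s$ as in Appendix B, together with $r$ *stages* that are independent given $b$. Stage $k$ has three independent parts:

- a uniform element $\omega_k\in\Omega$;
- a fair sign $\kappa_k$;
- a pair of bits $(u_k,u_k')$, uniform subject to $u_k=u_k'$ if and only if $b=1$.

Set $\kappa=\prod_k\kappa_k$ and $\theta=a(\kappa+bs)$. There are at most $4(28M)^r$ hypotheses. The $K=1+r(3M+1)$ sources are as follows.

- Source 1 reports everything except $s$. If $b=1$, it also reports $s$ with probability $p$. Its statistic is (6).
- For each stage $k$ and occurrence $o$, source $(k,o)$ reports $\kappa_k$ in three cases: $\omega_k$ is the clause of $o$; or $\omega_k=(o,o')$ and $u_k=1$; or $\omega_k=(o',o)$ and $u_k'=1$. Otherwise it returns a blank.
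- For each stage $k$, source $(k,\star)$ reports $(\kappa_k,\omega_k)$. If $\omega_k$ is a clause, it also reports $b$.

**Satisfiable formulas.** Fix a satisfying assignment, and let $A$ contain one true occurrence from each clause. In each stage, query $(k,o)$ for $o\in A$ until $\kappa_k$ is reported. If it never is, query $(k,\star)$.

If $\omega_k$ is a clause, $(k,\star)$ is not reached. If $\omega_k$ is a conflict, at most one of its members lies in $A$. The answers then involve at most one of $u_k,u_k'$, which is fair given $b$. So the history determines $\kappa$ and is independent of $(b,s)$. It leaves variance $wa^2=\beta-\zeta$ after at most $r(M+1)$ samples. By Lemma 2,
$$\mathcal P(\beta)\le K.\tag{10}$$

**Far formulas.** Take a deterministic $(\gamma+\zeta)$-feasible procedure for the finite model. The posterior variance is at least $a^2>\gamma+\zeta$ while some $\kappa_k$ is unreported. The same is true while $s$ is unreported and the history excludes $b=0$.

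Call the history of stage $k$ *successful* if it contains $\kappa_k$ and is compatible with $b=0$. From now on, condition on $b=1$. To stop before $s$ is reported, the procedure must avoid source 1 and make all $r$ stage histories successful.

Consider a deterministic strategy for one stage. Let $A$ be the set of occurrences that it queries when answered only by blanks, up to its first $\star$ query if there is one. Suppose that $\omega_k$ is a clause missed by $A$, or a conflict inside $A$ with $u_k=u_k'=0$. Then all these answers are indeed blank. The strategy either never learns $\kappa_k$, or queries $\star$ and thereby excludes $b=0$. By (9), this event has probability at least $\delta M/(2|\Omega|)\ge\delta/14$.

Interleaving the stages does not help. For a stage history $h$, let $\operatorname{val}(h)$ be the supremum, over single-stage strategies, of the probability of reaching a successful history from $h$. No query increases $\operatorname{val}$ in expectation. The stages remain independent given their histories, so $\prod_k\operatorname{val}(h_k)$ is a supermartingale until source 1 is used. It starts at no more than $(1-\delta/14)^r\le\epsilon'$, and it equals $1$ when all stages are successful.

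So $s$ is reported by time $T$ with probability at least $1-\epsilon'$. Each sample reports it with probability at most $p$, which gives $\mathbb E[T\mid b=1]\ge(1-\epsilon')/p$. By (5) and Lemma 2,
$$\mathcal P(\gamma)\ge(1-\epsilon')\frac wp-\zeta\ge\Big(1-\frac\epsilon4\Big)\frac\beta{\gamma^2}.\tag{11}$$

**The reduction.** Since $c>1/2$, we can choose an inverse polynomial $\beta$ such that $\beta$ and $\gamma\le\epsilon/300$ are rational and
$$\beta/\gamma^2\ge4K^d(K+1)/\epsilon.$$
Suppose that an efficient procedure satisfies (2). On satisfiable formulas, (10) gives $\mathbb E[T]\le(1-3\epsilon/4)\beta/\gamma^2$.

Let $H=\lceil8/(\epsilon\gamma^2)\rceil$. Interrupting the procedure at time $H$ and finishing as in Lemma 1 shows that
$$\mathcal P(\gamma)\le\mathbb E[\min(T,H)]+\frac2{\gamma^2}\mathbb P(T>H)\le\Big(1+\frac\epsilon4\Big)\mathbb E[\min(T,H)].$$
On far formulas, (11) therefore gives $\mathbb E[\min(T,H)]\ge(1-\epsilon/2)\beta/\gamma^2$.

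The two cases differ by at least one. The horizon $H$ is polynomial, and the predictive probabilities of the samples are rational and computable in polynomial time. Polynomially many simulated runs thus separate the two cases with high probability. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## Appendix F: Proof of Theorem 5

It is $\mathsf{PSPACE}$-complete to decide whether a formula
$$\Psi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\ \varphi$$
is true, where $\varphi$ is in conjunctive normal form [15]. We encode truth values by $x_t\in\{1,2\}$ and $y_t\in\{0,1\}$. We first build a game whose position is an unordered set, and then realize it with two sources.

### F.1 A Game on Sets of Letters

A *letter* is a triple $(t,i,v)$ with a *round* $t\in[n]$, a *side* $i\in\{1,2\}$, and $v\in\{0,1,*\}$. If $v\ne*$, the letter *declares* $x_t=i$ and $y_t=v$. Let $L_{t,i}$ be the three letters of round $t$ and side $i$. Let $L_{<t}$ be the letters of rounds before $t$.

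A *trap* $j$ has a set $S_j$ of allowed letters and a family of sets of letters called *requirements*. There are two kinds.

- The *round trap* $(t,i)$ allows $L_{<t}\cup\{(t,i,0),(t,i,1)\}$. Its requirements are the sets $L_{s,k}$ with $s<t$, and the singletons $\{(t,i,0)\}$ and $\{(t,i,1)\}$.
- The *clause trap* of a clause allows every letter except those declaring a value that satisfies the clause. Its requirements are all the sets $L_{s,k}$.

Given a set $A$ of letters, trap $j$ is *alive* if $A\subseteq S_j$, and *dead* otherwise. It is *complete* if it is alive and $A$ meets each of its requirements.

The game starts with $A=\emptyset$. The player repeatedly chooses a side. The opponent either passes or adds any letter of that side to $A$. Letters may be repeated or played out of order.

**Lemma 3.** *If $\Psi$ is false, the opponent can complete a trap within $2n$ moves, without passing. If $\Psi$ is true, the player can ensure that no trap is ever complete.*

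*Proof.* Suppose that $\Psi$ is false. When the player opens round $t$ with side $i$, the opponent sets $x_t=i$, takes $y_t$ from a winning universal strategy, and adds $(t,i,y_t)$. If the player repeats side $i$, the letter $(t,i,1-y_t)$ completes trap $(t,i)$. Otherwise the opponent adds $(t,3-i,*)$, and the next round begins. After round $n$ some clause is false, and its trap is complete.

Suppose that $\Psi$ is true. At the start of round $t$, the player maintains the following invariant:

- $A\subseteq L_{<t}$, and $A$ meets every $L_{s,k}$ with $s<t$;
- $A$ contains letters $(s,x_s,y_s)$, $s<t$, from a play that follows a fixed winning existential strategy.

Under the invariant, the traps of earlier rounds are dead. For $t\le n$, every other trap has an unmet requirement in round $t$, so letters from $L_{<t}$ complete nothing. Let $i=x_t$ be the winning move. Call the clause traps and the traps of later rounds *late*. Every late trap requires $L_{t,3-i}$.

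The player chooses side $i$ until a letter outside $L_{<t}$ is added. That letter kills trap $(t,3-i)$. If it is neither $(t,i,0)$ nor $(t,i,1)$, it also kills trap $(t,i)$. The player then chooses side $i$ forever, so $L_{t,3-i}$ is never met and no late trap is completed.

Otherwise the letter is $(t,i,y_t)$, which defines $y_t$. Trap $(t,i)$ still lacks its other singleton. The player now chooses side $3-i$ until another letter outside $L_{<t}$ is added. That letter kills trap $(t,i)$. If it belongs to a later round, $L_{t,3-i}$ is still unmet, and the player chooses side $i$ forever. If it belongs to round $t$, the invariant holds for $t+1$.

Under the invariant for $n+1$, all round traps are dead. All clause traps are dead too, because the play satisfies $\varphi$. ∎

### F.2 The Finite Model

Let $\beta=2^{-k}$, where $k$ is chosen below so that $ck$ is an even integer. Set $a=2\sqrt\gamma$ and $w=\beta/(2a^2)$. The hypotheses are listed in the table, with weights given before normalization. Their number $N$ is polynomial in the size of $\Psi$.

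| Hypothesis | $\theta$ | Weight | Letters | Terminal symbol |
|---|---|---|---|---|
| One *decoy* | $1/8$ | $1$ | all | $\mathsf D$ |
| A *guard* for each trap $j$ | $0$ | $1$ | $S_j$ | $\mathsf G$ |
| A *cover* for each trap $j$ and each of its requirements $R$ | $0$ | $1$ | $S_j\setminus R$ | $\mathsf E_j$ |
| Two *twins* for each trap $j$ | $\pm a$ | $w/2$ each | $S_j$ | $\mathsf E_j$ |

Under each hypothesis, source 1 emits each listed letter with probability $1/(24n)$, the terminal symbol with probability $1/2$, and a blank otherwise. There are two modifications:

- Letters of side 2 carry a tag stating whether the hypothesis is the decoy.
- A twin follows the law above with probability $1-a^2$, and emits the sign of $\theta$ with probability $a^2$.

Source 2 is obtained from source 1 by turning letters of side 1 into blanks and removing tags. Thus the untagged letters seen from source $i$ are exactly those of side $i$.

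Let $z=1/4$ on $\mathsf D$, $z=\pm1/a$ on the signs, and $z=0$ otherwise. It has mean $\theta$ and second moment at most $1$. For large $k$ we have $a\le1/8$, so this is a finite model.

**True formulas.** Follow the player's strategy from Lemma 3, treating blanks as passes. Stop at the first terminal symbol, sign, or tagged letter. Each sample causes a stop with probability at least $1/2$, so $\mathbb E[T]\le2$. There are three cases at stopping.

- After $\mathsf D$, $\mathsf G$, a sign, or a decoy tag, the value of $\theta$ is known.
- After a non-decoy tag, the decoy is excluded. Each twin's likelihood is at most that of its guard.
- After $\mathsf E_j$, only the covers and twins of $j$ remain. If the twins have positive likelihood, trap $j$ is alive. It is not complete, so some requirement $R$ is unmet. The cover of $(j,R)$ then gives each observed symbol, including blanks, at least the probability that the twins give it.

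In the last two cases, the twins have total posterior mass at most $w$, and all other mass is at $\theta=0$. So $v_T\le wa^2=\beta/2$, and
$$\mathcal P^\circ(\beta/2)\le2.\tag{12}$$

**The cost of a complete trap.** Take $k$ large enough that $2\gamma<1/(128N)$, and consider a deterministic $2\gamma$-feasible procedure. On a history of untagged letters for which some trap $j$ is alive, the decoy and the guard of $j$ both have maximal likelihood. Each has posterior mass at least $1/N$. So $v_t\ge1/(128N)$, and the procedure cannot stop.

Suppose that some sequence of at most $2n$ letters, given in answer to the procedure's choices, completes a trap $j$. Either source can next emit $\mathsf E_j$. This whole history has probability at least $(w/N)(48n)^{-2n-1}$.

It excludes every cover of $j$, so only the two twins of $j$ remain. The posterior variance then equals $a^2=4\gamma$ until a sign appears. This takes $1/a^2$ samples on average, whichever sources are used. Hence
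$$\mathbb E[T]\ge\frac{1}{32N(48n)^{2n+1}}\cdot\frac\beta{\gamma^2}>\frac{4\beta^{1+\epsilon}}{\gamma^2}+1,\tag{13}$$
where the last inequality holds for a suitable $k$ that is polynomial in the size of $\Psi$.

### F.3 The Reduction

Apply Lemma 2 with $\zeta=\beta/2$. If $\Psi$ is true, (12) gives $\mathcal P(\beta)\le3$. If $\Psi$ is false, Lemma 3 shows that (13) holds for every deterministic $2\gamma$-feasible procedure. So
$$\mathcal P(\gamma)\ge\mathcal P^\circ(2\gamma)-\zeta>4\beta^{1+\epsilon}/\gamma^2.$$
This proves the first claim.

Now suppose that an efficient procedure satisfies (3), and let $\Psi$ be true. Its average sample complexity is at most $4\beta^{1+\epsilon}/\gamma^2\le2/\zeta^2$. Lemma 2 converts it into an efficient $2\gamma$-feasible procedure for the finite model that violates (13). So no sequence of at most $2n$ letters completes a trap against it.

Answer this procedure as in the first part of the proof of Lemma 3, but with arbitrary values $y_t$. It cannot stop before round $n$ ends, because a round trap is alive. It cannot repeat a side within a round, and the final assignment must satisfy $\varphi$, since otherwise a trap could be completed. Its opening choices $x_t$ therefore form a winning existential strategy, computed in polynomial time.

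Finally, take any $\Psi$. Put $\neg\Psi$ in the same normal form, using dummy variables and innermost existential variables for the conversion to conjunctive normal form. Play the strategies computed for $\Psi$ and $\neg\Psi$ against each other on the original variables, with an arbitrary move whenever one fails to supply a move. The strategy of the true formula wins. So the final value of $\varphi$ is the truth value of $\Psi$, and $\mathsf P=\mathsf{PSPACE}$. ∎
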